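\documentclass[11pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathrm{O}_{\mathbb P}}
\newcommand{\oP}{\mathrm{o}_{\mathbb P}}
\newcommand{\ang}[1]{|#1|_{\mathbb T}}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\tv}{\boldsymbol\theta}
\newcommand{\htv}{\hat{\boldsymbol\theta}}
\newcommand{\one}{\boldsymbol 1}

\begin{document}

\title{Semiparametric curve alignment: a short proof of the rate of convergence and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy copies of an unknown signal are observed at $n$ points, each with its own random shift. Trigano, Isserles and Ritov estimate the shifts in blocks of $K$ curves by matching two periodograms, a reference curve receiving a weight $\lambda$. Their main theorem asserts that, for every $\delta\in(0,1/2)$, the proportion of errors above $2n^{-\delta}$ is at most of order $n^{-(1-2\delta)}$. We give a short proof of this bound, which uses the identity expressing a variance through pairwise distances and two comparisons of the cost. The theorem cannot be proved under its published growth conditions, because it is false there: for $K=n$ and $\lambda=K^{2/3}$ it fails whichever minimizer is chosen. Our proof works under a corrected condition, which for a single block amounts to replacing $n^{1/4}\lambda/K\to0$ by $n^{1/2}\lambda/K\to0$. We show that it covers every sequence of parameters for which the published statement is true. After a small change in the cost function, the same proof covers the whole published range.
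\end{abstract}

\section{Introduction}

This paper concerns the recovery of the shifts $\theta_j$ from $M+1$ sampled curves
\begin{equation}\label{eq:model}
y_j(t_i)=s(t_i-\theta_j)+\sigma\varepsilon_j(t_i),\qquad t_i=\frac{2\pi(i-1)}{n},\quad i=1\ldots n,\quad j=0\ldots M,
\end{equation}
when the shape $s$ is unknown. Trigano, Isserles and Ritov~\cite{tir}, motivated by ECG recordings, divide $y_1,\dots,y_M$ into $N$ blocks of $K$ curves and add $y_0$ to each block with a weight $\lambda$. They then shift the curves of a block until the periodogram of their average is closest to the average of all the periodograms. Their main result \cite[Theorem~3.1]{tir} is stated in the regime
\begin{equation}\tag{R}
n,K,\lambda\to\infty,\qquad n^{1/4}\lambda/K\to0,\qquad n/K\ \text{bounded}.
\end{equation}
Its conclusion, which we call property (P), is that for every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, with probability tending to one,
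\begin{equation}\label{eq:P}
\frac1{K+\lambda}\sum_{m=0}^K\one\bigl(\ang{\hat\theta_m-\theta_m}>2n^{-\delta}\bigr)\le\gamma n^{-(1-2\delta)}.
\end{equation}
Here $\ang{x}$ is the distance from $x$ to $2\pi\mathbb Z$, since the cost is periodic in each shift.

We prove (P) under the condition $n\tau^2\to0$, where
\begin{equation}\label{eq:tau}
\tau^2=\frac{K}{K+1}\Bigl(\frac{\lambda-1}{K+\lambda}\Bigr)^2+\frac1{K+1}-\frac1{M+1},\qquad M=NK .
\end{equation}
Within (R), this means that $\sqrt n\,\lambda/K\to0$ and $(1-1/N)\,n/K\to0$. We therefore do not obtain the statement as published, and no proof can. Theorem~\ref{th:fail} shows that within (R) the condition $n\tau^2\to0$ is necessary if (P) is to hold for all admissible frequency weights and all minimizers. We also make explicit an identifiability assumption which is tacit in~\cite{tir}.

The argument of~\cite{tir} expands the cost into signal and noise terms, bounds the resulting double sums uniformly in the shifts, and solves an implicit inequality for the error. A counting argument then ties the block to the reference. In our proof the cost is not expanded. It is the squared norm of a variance plus a term that does not depend on the candidate shifts, and the probabilistic part reduces to the inequalities of Markov and Chebyshev. No result of~\cite{tir} is used, and the discretization error, which is neglected there, is included.

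Two ingredients come from earlier work. The variance of the rephased Fourier coefficients is the contrast of Gamboa, Loubes and Maza~\cite{glm}, who treat a fixed number of curves. Bigot and Gadat~\cite{bga} and Bigot and Gendre~\cite{bge} study that contrast for a growing number of curves. In particular, \cite{bge} obtains a mean squared error of order $1/n$ for the centered shifts of $n^{\beta}$ curves, $\beta\le1/6$. The unweighted variance also appears in the heuristic part of \cite[Eq.~(10)]{tir}. Next, the plan of comparing a minimizer first with the truth, and then with a copy of itself in which one phase is moved relative to the others, is the one used for angular synchronization by Bandeira, Boumal and Singer \cite[Lemmas~4.1 and~4.2]{bbs}. The criteria of \cite{glm,bga,bge,bbs} are of least squares type, whereas the present one is quadratic in the variances. What makes the second comparison work here is that the noise keeps these variances bounded from below.

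Section~\ref{sec:est} recalls the assumptions and the estimator. Section~\ref{sec:theory} proves the main theorem. Section~\ref{sec:app} applies the same computation to the choice of $K$ and $\lambda$, and contains the counterexamples. Two elementary propositions are proved in the appendix.

\section{Estimation of the shifts}\label{sec:est}

\subsection{Assumptions}

The noise level $\sigma>0$ is fixed. The assumptions of~\cite{tir} are the following.
\begin{itemize}
\item[] (H-1) The shifts and the shape are supported by $[0,T_\theta]$ and $[0,T_s]$, with $T_\theta+T_s<2\pi$.
\item[] (H-2) $s\in L^2$ and $s'\in L^\infty$.
\item[] (H-3) $\theta_0=0$, and $\theta_1,\dots,\theta_M$ are i.i.d.\ with a bounded density. The $\varepsilon_j(t_i)$ are i.i.d.\ standard normal and independent of the shifts.
\end{itemize}
From the first two we retain only that $s$ may be regarded as a $2\pi$-periodic function of bounded variation. Its Fourier coefficients $c_k=(2\pi)^{-1}\int_0^{2\pi}s(t)\rme^{-\rmi kt}dt$ thus satisfy $\sup_k|kc_k|<\infty$.

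The estimator depends on fixed weights $\nu_k=\nu_{-k}\ge0$ with $\sum_kk^2\nu_k<\infty$. They must allow the shifts to be identified:
\begin{itemize}
\item[] (H-4) There is a finite set $F$ of positive integers, with greatest common divisor $1$, such that $\nu_kc_k\ne0$ for all $k\in F$.
\end{itemize}
This is a version of \cite[Eq.~(8)]{glm}. It is presupposed in~\cite{tir}, where the noise-free cost is said to have a unique minimum. Indeed, if all the $k$ with $\nu_kc_k\neq0$ are multiples of some $g\ge2$, that cost is unchanged when a curve is moved by $2\pi/g$.

\subsection{The shift estimators}

We use the integer frequencies $\mathcal K=\{k\in\mathbb Z:|k|<n/2\}$, with $n$ large enough that $F\subset\mathcal K$. For odd $n$ this is the set used in~\cite{tir}. For even $n$ that paper lists half-integers; we keep integers, so that a shift by $2\pi$ has no effect. Let
\[
f_{k,l}=\frac1n\sum_{i=1}^ny_l(t_i)\rme^{-\rmi kt_i}.
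\]
For real sequences indexed by $\mathcal K$, write $\langle x,y\rangle=\sum_k\nu_kx(k)y(k)$ and $\|x\|^2=\langle x,x\rangle$.

By symmetry it is enough to study the first block. Put $w_0=\lambda/(K+\lambda)$ with $\lambda>0$, $w_l=1/(K+\lambda)$ for $1\le l\le K$, and $w_l=0$ for $l>K$. For $\al=(\alpha_1,\dots,\alpha_K)\in(\mathbb R/2\pi\mathbb Z)^K$ and $\alpha_0=0$, let $C(\al)$ be the sequence
\begin{equation}\label{eq:cost}
C(k,\al)=\frac1{M+1}\sum_{l=0}^M|f_{k,l}|^2-\Bigl|\sum_{l=0}^Kw_l\rme^{\rmi k\alpha_l}f_{k,l}\Bigr|^2 .
\end{equation}
The estimator $\htv$ of $\tv=(\theta_1,\dots,\theta_K)$ is any minimizer of $\|C(\al)\|^2$, and $\hat\theta_0=0$.

\section{Theoretical aspects}\label{sec:theory}

From now on $n,K\to\infty$ and $\lambda/K\to0$, so that $\sum_lw_l^2\to0$. The notation $x\lesssim y$ means that $x$ is at most $y$ times a constant depending only on $s$, $\sigma$ and $\nu$. We collect the noise and the discretization error in $\xi_{k,l}$, and measure their size on curve $l$ by $e_l$:
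\[
f_{k,l}=\rme^{-\rmi k\theta_l}(c_k+\xi_{k,l}),\qquad
e_l=\Bigl(\sum_{k\in\mathcal K}\nu_k|\xi_{k,l}|^4\Bigr)^{1/2},\qquad
\bar e=\sum_{l=0}^Kw_le_l .
\]
A candidate $\al$ has errors $u_l=\alpha_l-\theta_l$, with $u_0=0$, and mean squared error $R(\al)=\sum_{m=1}^Kw_m\ang{u_m}^2$.

\subsection{The cost function as a variance}

Since the $w_l$ sum to one, any complex numbers $z_l$ satisfy
\[
\sum_lw_l|z_l|^2-\Bigl|\sum_lw_lz_l\Bigr|^2=\sum_{l<m}w_lw_m|z_l-z_m|^2 .
\]
Taking $z_l=\rme^{\rmi k\alpha_l}f_{k,l}$, whose modulus does not depend on $\al$, gives
\begin{equation}\label{eq:split}
C(\al)=V(\al)+b,\qquad V(\al)=\sum_{0\le l<m\le K}w_lw_m\,d_{lm}(\al),
\end{equation}
where
\[
d_{lm}(k,\al)=|\rme^{\rmi k\alpha_l}f_{k,l}-\rme^{\rmi k\alpha_m}f_{k,m}|^2,\qquad
b(k)=\sum_{l=0}^Mq_l|f_{k,l}|^2,\qquad q_l=\frac1{M+1}-w_l .
\]
The term $b$ arises because the two averages in \eqref{eq:cost} use different weights. The number $\tau$ of \eqref{eq:tau} measures this difference:
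\[
\sum_{l=0}^Mq_l=0,\qquad\sum_{l=0}^Mq_l^2=\sum_{l=0}^Kw_l^2-\frac1{M+1}=\tau^2 .
\]

Up to the noise, $d_{lm}$ is comparable to the squared misalignment of curves $l$ and $m$. Below, $\one_F$ is the indicator sequence of $F$.

\begin{proposition}\label{prop:pair}
For all $\al$ and $0\le l<m\le K$,
\begin{align}
\|d_{lm}(\al)\|&\lesssim\ang{u_l-u_m}^2+e_l+e_m,\label{eq:up}\\
\ang{u_l-u_m}^2&\lesssim\langle\one_F,d_{lm}(\al)\rangle+e_l+e_m.\label{eq:low}
\end{align}
\end{proposition}
The proof, by the triangle inequality, is in Appendix~\ref{app:pair}. Summing \eqref{eq:up} with the weights $w_lw_m$ gives
\begin{equation}\label{eq:VR}
\|V(\al)\|\lesssim R(\al)+\bar e .
\end{equation}

The next proposition contains all that we need about the noise. Its last assertion holds because shifting cannot remove the fluctuations of the moduli $|f_{k,l}|$.

\begin{proposition}\label{prop:noise}
We have $\E e_l^2\lesssim n^{-2}$ and $\E\|b\|^2\lesssim\tau^2/n$. Moreover, with probability tending to one,
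\begin{equation}\label{eq:event}
\bar e\lesssim\frac1n,\qquad\text{and}\qquad V(k,\al)\ge\frac{\sigma^2}{4n}\quad\text{for all }k\in F\text{ and all }\al .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:noise}.

\subsection{Rate of convergence of the shift estimators}

\begin{theorem}\label{th:main}
Assume (H-1)--(H-4), and let $n,K\to\infty$, $\lambda/K\to0$ and $n\tau^2\to0$. There is $\gamma=\gamma(s,\sigma,\nu)$ such that for each $\delta\in(0,1/2)$, with probability tending to one, every minimizer $\htv$ satisfies \eqref{eq:P}. In addition, $R(\htv)=\OP(1/n)$, uniformly over the minimizers.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon\in(0,1)$ be a constant, to be chosen below; the implied constants will not depend on it. By Proposition~\ref{prop:noise} and $n\tau^2\to0$, we may work on the event where \eqref{eq:event} holds and $\|b\|\le\epsilon/n$. Write $\hat u_m=\hat\theta_m-\theta_m$.

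\emph{First comparison: the curves align with each other.}
The inequality $\|C(\htv)\|\le\|C(\tv)\|$, together with \eqref{eq:split} and \eqref{eq:VR}, gives $\|V(\htv)\|\le\|V(\tv)\|+2\|b\|\lesssim\bar e+\|b\|$. Summing \eqref{eq:low} with the weights $w_lw_m$, we get
\begin{equation}\label{eq:pairs}
\sum_{l=0}^Kw_l\sum_{m=0}^Kw_m\ang{\hat u_m-\hat u_l}^2\lesssim\bar e+\|b\|\lesssim\frac1n .
\end{equation}
Choose $l$ with the smallest inner sum, and set $a=\hat u_l$ and $\al^*=\htv-(a,\dots,a)$. Then
\begin{equation}\label{eq:star}
R(\al^*)=\sum_{m=1}^Kw_m\ang{\hat u_m-a}^2\lesssim\frac1n .
\end{equation}
By \eqref{eq:VR}, the sequence $C^*=C(\al^*)$ satisfies $\|C^*\|\lesssim1/n$.

\emph{Second comparison: they align with the reference.}
Let $D(\al)=\sum_{m=1}^Kw_md_{0m}(\al)$ and $h=e_0+1/n$. Summing \eqref{eq:up} and \eqref{eq:low} for $l=0$ gives
\begin{equation}\label{eq:D}
\|D(\al)\|\lesssim R(\al)+h,\qquad R(\al)\lesssim\langle\one_F,D(\al)\rangle+h .
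\end{equation}
A common shift does not change the $d_{lm}$ with $l,m\ge1$, so
\[
C(\htv)-C^*=w_0\bigl(D(\htv)-D(\al^*)\bigr).
\]
Since $\|C(\htv)\|\le\|C^*\|$, the Cauchy--Schwarz inequality gives $\langle C^*,C(\htv)-C^*\rangle\le0$. The factor $w_0$ cancels, however small it is:
\[
\langle C^*,D(\htv)\rangle\le\langle C^*,D(\al^*)\rangle\le\|C^*\|\,\|D(\al^*)\|\lesssim\frac hn .
\]
On the other hand, $V$ and $D$ are nonnegative, so \eqref{eq:split} and \eqref{eq:event} give
\[
\langle C^*,D(\htv)\rangle\ge\frac{\sigma^2}{4n}\langle\one_F,D(\htv)\rangle-\frac\epsilon n\|D(\htv)\| .
\]
By \eqref{eq:D}, the last two displays imply $R(\htv)\lesssim h+\epsilon R(\htv)$. For $\epsilon$ small enough, $R(\htv)\lesssim h=\OP(1/n)$.

\emph{Counting the large errors.}
We have $(1-w_0)\ang{a}^2\le2R(\htv)+2R(\al^*)\lesssim h$. As $\delta<1/2$, with probability tending to one $\ang a\le n^{-\delta}$ for every minimizer. Then $\ang{\hat u_m}>2n^{-\delta}$ implies $\ang{\hat u_m-a}>n^{-\delta}$. The left side of \eqref{eq:P} is therefore at most $n^{2\delta}R(\al^*)$, and \eqref{eq:star} concludes the proof.
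\end{IEEEproof}

The condition on $\tau$ served only to control $b$. It disappears if both averages in \eqref{eq:cost} use the same weights.

\begin{corollary}\label{cor:repair}
Replace the first term of \eqref{eq:cost} by $\sum_{l=0}^Kw_l|f_{k,l}|^2$. Under (H-1)--(H-4), the resulting estimator satisfies the conclusions of Theorem~\ref{th:main} whenever $n,K\to\infty$ and $\lambda/K\to0$, and in particular throughout (R).
\end{corollary}
\begin{IEEEproof}
The preceding proof applies with $b=0$.
\end{IEEEproof}

\begin{remark}
For the original cost, the first inequality in \eqref{eq:pairs} needs no condition on $\tau$. Throughout (R), the mean squared misalignment between the curves of a block is thus $\OP(1/n+\tau/\sqrt n)=\oP(n^{-3/4})$.
\end{remark}

\section{Application to the choice of $K$ and $\lambda$}\label{sec:app}

\subsection{Necessity of the condition on $\tau$}

This section is not needed for Theorem~\ref{th:main}. It shows that the published statement is false on the part of (R) which that theorem leaves out. The reason is visible in \eqref{eq:split}: when $b$ is sufficiently negative, the cost is lowered by misaligning the curves.

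\begin{theorem}\label{th:fail}
Assume (H-1)--(H-4) and (R).
\begin{itemize}
\item[(i)] If $\sqrt n\,\tau\ge n^{\kappa}$ for some $\kappa>0$, then (P) fails for every choice of the minimizers $\htv$. This applies to $K=n$ and $\lambda=K^{2/3}$, for which $\sqrt n\,\tau\sim n^{1/6}$.
\item[(ii)] If $n\tau^2\not\to0$ and $\nu_k=0$ for $|k|\ne1$, then (P) fails for some choice of the minimizers.
\end{itemize}
\end{theorem}
The integers $n$ may be taken odd, and $\ang x\le|x|$. These counterexamples therefore owe nothing to our conventions on frequencies and distances.

\begin{IEEEproof}
Put $p=\tau/\sqrt n$. We first describe $b$ at this scale, for $\tau>0$. With the decomposition $\xi=\beta+\zeta$ of Appendix~\ref{app:noise}, let
\[
G(k)=\frac2p\sum_{l=0}^Mq_l\,\mathrm{Re}(\bar c_k\zeta_{k,l}).
\]
The $G(k)$ with $k>0$ are independent $\mathcal N(0,2\sigma^2|c_k|^2)$ variables. Also $G(-k)=G(k)$ and $\E\|G\|^2\lesssim1$. We have $b-pG=\sum_lq_lX_l$ with $X_l(k)=2\mathrm{Re}(\bar c_k\beta_{k,l})+|\xi_{k,l}|^2$, and $\E\|X_l\|^2\lesssim n^{-2}$. By \eqref{eq:sum}, $\E\|b-pG\|^2\lesssim p^2/n$. Thus, in norm,
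\begin{equation}\label{eq:gauss}
b=p\,(G+\oP(1)).
\end{equation}

(i) Here $p\ge n^{\kappa-1}$. Suppose that (P) holds. Fix an integer $Q>\max(1,1/\kappa)$ and apply (P) with $\delta_j=j/(2Q)$, $1\le j<Q$. The thresholds $2n^{-\delta_j}$ divide the errors into $Q$ classes, each of which contributes $\OP(n^{-1+1/Q})$ to $R(\htv)$. Hence $R(\htv)=\oP(p)$. By \eqref{eq:VR} and \eqref{eq:gauss},
\[
C(\htv)=p\,(G+\oP(1)).
\]

Now let $\al$ be obtained by adding $1$ to the first $\lfloor p(K+\lambda)\rfloor$ coordinates of $\tv$. Since $p\to0$ and $pK\to\infty$, the pairs with exactly one displaced curve have total weight $p(1+\mathrm o(1))$ in \eqref{eq:split}. For these pairs, \eqref{eq:tri} gives $\E\|d_{lm}(\al)-v\|\lesssim n^{-1/2}$, where $v(k)=|c_k|^2|\rme^{\rmi k}-1|^2$. For the other pairs, \eqref{eq:up} gives $\E\|d_{lm}(\al)\|\lesssim1/n=\mathrm o(p)$. Therefore
\[
C(\al)=p\,(G+v+\oP(1)).
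\]
Minimality of $\htv$ now forces the event $\|G+v\|^2-\|G\|^2<-1$ to have probability tending to zero. But this difference equals $2\langle G,v\rangle+\|v\|^2$, and $\|v\|$ is bounded. The variable $\langle G,v\rangle$ is centered normal with variance $8\sigma^2\sum_{0<k<n/2}\nu_k^2v(k)^2|c_k|^2$, which is bounded away from zero by (H-4). This is a contradiction.

(ii) Pass to a subsequence on which $n\tau^2$ is bounded away from zero. Then $1/n=\mathrm O(p)$ and $p=\mathrm O(\tau^2)$. Also $\tau^2\le w_0^2+1/K=\mathrm o(w_0)$ by (R), so $p=\mathrm o(w_0)$.

For $t\in[0,\pi]$, the cost of $\al_t=\tv+(t,\dots,t)$ is $2\nu_1(\varphi(t)+b(1))^2$, where $\varphi(t)=V(1,\al_t)$. Only the pairs containing the reference are misaligned, and their total weight is $w_0(1-w_0)$. By Proposition~\ref{prop:pair} and \eqref{eq:event}, there is a constant $B$ such that, with probability tending to one,
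\[
\varphi(t)\le B(w_0t^2+p)\quad\text{for all }t,\qquad w_0\le B(\varphi(\pi)+p).
\]
By \eqref{eq:gauss}, the event $2Bp\le-b(1)\le3Bp$ has probability bounded away from zero. On the intersection of these events, $\varphi(0)<-b(1)<\varphi(\pi)$ for large $n$. By continuity some $\al_t$ has cost zero, and so is a minimizer.

For this $t$ we have $2Bp\le B(w_0t^2+p)$. Since $\tau\ge|q_0|\ge w_0/2$ for large $n$, it follows that $t^2\ge p/w_0\ge1/(2\sqrt n)$. All $K$ errors of $\al_t$ equal $t$. For $\delta>1/4$ and large $n$, the left side of \eqref{eq:P} is then $K/(K+\lambda)$, which tends to one.
\end{IEEEproof}

\subsection{Discussion}

Two steps of~\cite{tir} account for the discrepancy with the published statement. In the proof of Proposition~3.1 there, a sum of independent noise terms with coefficients $\lambda,1,\dots,1$ is taken to be $\OP(K^{1/2})$, although its variance has order $K+\lambda^2$. In the proof of the theorem, Proposition~3.3 is applied without checking its hypothesis, which requires $\lambda/K$ to be at least of order $n^{-(1-2\delta)}$. For $\delta\ge3/8$ this is incompatible with (R). Our second comparison needs no lower bound on $\lambda$, because $w_0$ cancels.

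\section{Conclusion}

Once the periodogram cost is written as a variance plus a fixed term, the bound of Trigano, Isserles and Ritov follows from two comparisons and Markov's inequality. Within their regime, it holds for all identifiable choices of shape and weights, and for all minimizers, exactly when $n\tau^2\to0$. If the periodograms are averaged with the weights of the block, it holds in the entire regime.

\appendices

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Since $\rme^{\rmi k\alpha_l}f_{k,l}=\rme^{\rmi ku_l}(c_k+\xi_{k,l})$, the triangle inequality gives, with $x=u_l-u_m$,
\begin{equation}\label{eq:tri}
\Bigl|\sqrt{d_{lm}(k,\al)}-|c_k|\,|\rme^{\rmi kx}-1|\Bigr|\le|\xi_{k,l}|+|\xi_{k,m}| .
\end{equation}
Now $|c_k|\,|\rme^{\rmi kx}-1|\le|kc_k|\,\ang x\lesssim\ang x$, so $d_{lm}(k,\al)\lesssim\ang x^2+|\xi_{k,l}|^2+|\xi_{k,m}|^2$. Taking norms and using $\sum_k\nu_k<\infty$ proves \eqref{eq:up}.

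By (H-4) there are integers $r_k$ with $\sum_{k\in F}r_kk=1$. Hence
\[
\ang x\le\sum_{k\in F}|r_k|\,\ang{kx}\lesssim\sum_{k\in F}|c_k|\,|\rme^{\rmi kx}-1| .
\]
Insert \eqref{eq:tri} and square. For $k\in F$ we have $\nu_k>0$ and $|\xi_{k,l}|^2\le\nu_k^{-1/2}e_l$, which gives \eqref{eq:low}.

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

\emph{Size of the errors.}
Write $\xi_{k,l}=\beta_{k,l}+\zeta_{k,l}$, where
\[
\beta_{k,l}=\frac1n\sum_{i=1}^ns(t_i-\theta_l)\rme^{-\rmi k(t_i-\theta_l)}-c_k,\qquad
\zeta_{k,l}=\frac\sigma n\sum_{i=1}^n\varepsilon_l(t_i)\rme^{-\rmi k(t_i-\theta_l)} .
\]
The first term is the error of a Riemann sum for a function of total variation $\lesssim1+|k|$. Thus $|\beta_{k,l}|\lesssim(1+|k|)/n$, and $|\beta_{k,l}|^4\lesssim(1+k^2)/n^2$ because $|k|<n/2$. Given the shifts, $\zeta_{k,l}$ is centered Gaussian with $\E|\zeta_{k,l}|^2=\sigma^2/n$. By orthogonality, the $\zeta_{k,l}$ with $0<k<n/2$ are independent and circularly symmetric. Consequently
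\[
\E e_l^2\lesssim n^{-2}\sum_k\nu_k(1+k^2)\lesssim n^{-2}.
\]
The $e_l$ are independent, so $n\bar e$ has bounded mean and variance $\lesssim\sum_lw_l^2\to0$. This proves the first part of \eqref{eq:event}.

\emph{The term $b$.}
Let $X_0,\dots,X_M$ be independent random sequences, with $X_1,\dots,X_M$ identically distributed. As $\sum_lq_l=0$, we may subtract $\E X_1$ from every $X_l$ without changing $\sum_lq_lX_l$. All the terms but one are then centered, so the cross terms vanish:
\begin{equation}\label{eq:sum}
\E\Bigl\|\sum_{l=0}^Mq_lX_l\Bigr\|^2=\sum_{l=0}^Mq_l^2\,\E\|X_l-\E X_1\|^2\le4\tau^2\max_l\E\|X_l\|^2 .
\end{equation}
Take $X_l(k)=|f_{k,l}|^2-|c_k|^2=2\mathrm{Re}(\bar c_k\xi_{k,l})+|\xi_{k,l}|^2$. Then $b=\sum_lq_lX_l$ and $\E\|X_l\|^2\lesssim\E(e_l+e_l^2)\lesssim1/n$. Hence $\E\|b\|^2\lesssim\tau^2/n$.

\emph{The lower bound on $V$.}
Fix $k\in F$ and let $Y_l=\sqrt n\,(|f_{k,l}|-|c_k|)$. For every $\al$ we have $n\,d_{lm}(k,\al)\ge(Y_l-Y_m)^2$, and therefore
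\begin{equation}\label{eq:floor}
nV(k,\al)\ge\sum_lw_lY_l^2-\Bigl(\sum_lw_lY_l\Bigr)^2 .
\end{equation}
For complex numbers $c\ne0$ and $\xi$,
\[
0\le|c+\xi|-|c|-\frac{\mathrm{Re}(\bar c\xi)}{|c|}\le\frac{|\xi|^2}{2|c|}.
\]
Thus $\E(Y_l-Z_l)^2\lesssim1/n$, where the $Z_l=\sqrt n\,\mathrm{Re}(\bar c_k\zeta_{k,l})/|c_k|$ are i.i.d.\ $\mathcal N(0,\sigma^2/2)$. Since $\sum_lw_l^2\to0$, Chebyshev's inequality gives $\sum_lw_lZ_l\to0$ and $\sum_lw_lZ_l^2\to\sigma^2/2$ in probability. The same limits then hold for the $Y_l$, so the right side of \eqref{eq:floor} tends to $\sigma^2/2$ in probability. As $F$ is finite, the second part of \eqref{eq:event} follows.

\end{document}
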